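# CERTIFIABLY ROBUST INTERPRETATION UNDER MEASUREMENT BIAS: OPTIMAL RADII FOR PERMUTATION-INVARIANT PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal top-$k$ certificates are given for smoothed interpretation maps under *measurement bias*, meaning a random perturbation whose unknown law is invariant under permutations of the $n$ pixels. The base interpreter is arbitrary, and the smoothing noise is additive and independent of the image. For a fixed top-$k$ margin and failure probability, the best $\ell_d$ radius attainable with noise of per-pixel mean square $\sigma^2$ has order $\sigma n^{1/3}$ for $d<3$, $\sigma(n/\ln n)^{1/3}$ for $d=3$, and $\sigma n^{1/d}$ for $d>3$. One noise attains all of these orders. Its $\ell_\infty$ radius is dimension-free, whereas every noise with independent pixels is limited to order $\sigma/\sqrt n$. When the noise must have generalized Gaussian tails of shape $b$, the best $\ell_\infty$ radius has order $\sigma$ for $b<1$, $\sigma/\ln\ln n$ for $b=1$, and $\sigma/(\ln n)^{1-1/b}$ for $b>1$.

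## FIELD OF THE WORK

This work concerns robustness certificates for interpretation maps of neural networks, and in particular the largest measurement bias that smoothing can tolerate.

## BACKGROUND OF THE WORK

An interpretation map scores the pixels of an image by their importance to a prediction. The Rényi-Robust-Smooth method of Liu et al. [1] stabilizes such a map by adding independent generalized Gaussian noise to the pixels and aggregating the resulting rankings as votes. Related certificates appear in [2, 3]. Liu et al. name two sources of perturbation, adversaries and measurement bias, and treat both by one worst-case analysis.

The limits of worst-case analysis are known. Gaussian noise certifies an $\ell_2$ radius of order $\sigma$ [4]. For $d\ge2$, no additive noise of the same size certifies an $\ell_d$ radius beyond order $\sigma n^{1/d-1/2}$ for all base models. See Blum et al. [5], and also [6, 7]. The $\ell_\infty$ certificate stated in [1] appears to avoid this loss, but it applies a one-coordinate calculation to shifts of all coordinates. As noted after Theorem 3, it fails even for a brightness offset.

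Random perturbations can be easier to withstand. Fawzi et al. [8] and Franceschi et al. [9] obtain gains of order $\sqrt n$ for specified perturbation laws, when the decision boundary is linear or locally nearly flat. Li et al. [10] certify arbitrary models against transformations with a few parameters, such as brightness, by randomizing those parameters. These results do not give such a gain for an arbitrary network under an arbitrary unknown error law. That case is resolved here for permutation-invariant laws.

## SUMMARY OF THE WORK

In one aspect, a smoothing noise is constructed whose *density* is drawn at random for each vote. Adding independent errors to the pixels convolves that density with the error law. The densities are parametrized so that every small convolution is an exact translation of the parameters. Randomness in the parameters then hides the translation, however many pixels are observed. A comparison lemma extends the guarantee from independent errors to any list of errors placed in random order.

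In another aspect, matching limits are proved for all additive noises within each budget, with arbitrary dependence between pixels. These limits hold already for independent, identically distributed (i.i.d.) errors.

Several ingredients come from earlier work. Randomizing parameters follows [10], although infinitely many are needed here. Vatedka et al. [11] use compactly supported characteristic functions to hide a summand in secure communication, and also encounter an obstruction for light tails. The product in the second construction is of Ingham's type [12]. The permanent estimate in Lemma 5 is due to Han and Niles-Weed [13].

## BRIEF DESCRIPTION OF THE TABLE

TABLE 1 lists orders of magnitude as $n\to\infty$, for fixed $d$, $b$, margin and failure probability. Its third column is proved below. Its fourth column gives the known worst-case limit for comparison.

**TABLE 1**

| Noise budget | Norm | Optimal radius under measurement bias | Worst-case limit |
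|---|---|---|---|
| Mean square | $1\le d<3$ | $\sigma n^{1/3}$ | $\sigma n^{\min(0,\,1/d-1/2)}$ |
| Mean square | $d=3$ | $\sigma(n/\ln n)^{1/3}$ | $\sigma n^{-1/6}$ |
| Mean square | $3<d\le\infty$ | $\sigma n^{1/d}$ | $\sigma n^{1/d-1/2}$ |
| Tail shape $0<b<1$ | $d=\infty$ | $\sigma$ | $\sigma/\sqrt n$ |
| Tail shape $b=1$ | $d=\infty$ | $\sigma/\ln\ln n$ | $\sigma/\sqrt n$ |
| Tail shape $1<b\le\infty$ | $d=\infty$ | $\sigma/(\ln n)^{1-1/b}$ | $\sigma/\sqrt n$ |

## DETAILED DESCRIPTION OF PREFERRED EMBODIMENTS

### Maps, perturbations and budgets

Throughout, $n\ge8$, $1\le k\le n/2$ and $0<\beta<1$. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

Let $g:\mathbb R^n\to\mathbb R^n$ be a measurable base interpreter. Let $v\ne0$ be a scoring vector, with $v_1\ge\dots\ge v_n\ge0$. The *vote* $\varphi(z)$ gives score $v_j$ to the pixel ranked $j$-th by $g(z)$, with ties broken by index. For a noise vector $\xi$, define the smoothed map and its displacement by

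$$m(x)=\mathbb E\,\varphi(x+\xi),\qquad D(u)=\frac{\|m(x+u)-m(x)\|_2}{\|v\|_2}.$$

Write $V_k$ for the fraction of top-$k$ pixels shared by $m(x)$ and $m(x+u)$. Put $k_0=\lfloor(1-\beta)k\rfloor+1$, and let $m_{(j)}$ be the $j$-th largest entry of $m(x)$. The *margin* is

$$\gamma=\frac1{\|v\|_2}\Big(\frac12\sum_{j=1}^{k_0}\big(m_{(k+1-j)}-m_{(k+j)}\big)^2\Big)^{1/2}.$$

If $V_k<\beta$, at least $k_0$ pixels leave the top $k$. Pair the $j$-th lowest leaving pixel with the $j$-th highest entering pixel. Reversing a pair costs at least half its squared gap in squared Euclidean distance. Hence

$$V_k<\beta\quad\Longrightarrow\quad D(u)\ge\gamma.\tag{1}$$

For example, the *approval vector* gives $1/k$ to each of the first $k$ ranks and zero to the others. With this vector, $\gamma\ge\frac12\sqrt{1-\beta}$ whenever one $k$-set receives 90% of the votes.

A *measurement bias* is a random vector $u$, independent of $\xi$, whose law is invariant under permutations of the coordinates. Its law may be chosen with full knowledge of $x$, $g$ and the law of $\xi$. Examples include brightness offsets, i.i.d. sensor errors, impulses at random positions, and uniform points of an $\ell_d$ ball. Errors tied to image content or to spatial neighborhoods are not covered.

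Conditionally on its multiset of entries, such a bias has the form $a_\pi$: a fixed vector $a$ rearranged by a uniform permutation $\pi$. It therefore suffices to treat $a_\pi$.

Two budgets for the noise are considered.

- The *mean square budget* is $\mathbb E\|\xi\|_2^2\le n\sigma^2$.
- The *tail budget of shape $b$* is $\mathbb E\exp(|\xi_t/\sigma|^b)\le2$ for every pixel $t$. For $b=\infty$ it means $|\xi_t|\le\sigma$.

The corresponding rates are

$$R_d=\begin{cases}n^{1/3},&1\le d<3,\\ (n/\ln n)^{1/3},&d=3,\\ n^{1/d},&3<d\le\infty,\end{cases}\qquad\quad S_b=\sum_{l=1}^{\lceil2\ln n\rceil}l^{-1/b}.$$

### The method and its certificates

The method uses densities $f_h$ on $\mathbb R$, indexed by points $h$ of a box $\prod_j[-\rho_j,\rho_j]$. Explicit families are given in (7) and (10), up to a final rescaling and, for (10), a truncation.

- **Step S1.** Draw independent $H_j$ uniformly from $[-\rho_j,\rho_j]$.
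- **Step S2.** Given $H$, draw $\xi_1,\dots,\xi_n$ independently from $f_H$.
- **Step S3.** Compute the vote $\varphi(x+\xi)$.
- **Step S4.** Average $T$ independent votes, using a fresh $H$ for each.

Only the noise differs from the method of [1].

**Theorem 1 (mean square budget).** There is a noise within the mean square budget, depending only on $n$ and $\sigma$, such that for all $g,v,x,a$ and all $d\in[1,\infty]$,

$$\big(\mathbb E\,D(a_\pi)^2\big)^{1/2}\le C_d\frac{\|a\|_d}{\sigma R_d}.$$

For every $r\ge0$, it also satisfies

$$\Pr\big[D(a_\pi)>C(1+r)\|a\|_\infty/\sigma\big]\le e^{-r^2}.$$

Without any rearrangement, $D(a)\le C\|a\|_2/\sigma$.

By (1), every measurement bias therefore obeys the certificate

$$\Pr\big[\|u\|_d\le L\text{ and }V_k<\beta\big]\le\Big(\frac{C_dL}{\gamma\sigma R_d}\Big)^2.$$

The defender needs to know neither $d$ nor the law of $u$. The last assertion of the theorem shows that the worst-case radius of order $\gamma\sigma$ in $\ell_2$ is retained.

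The tail estimate also covers an adversary who draws $N$ biases and keeps the most harmful one. By a union bound, an $\ell_\infty$ radius $c\gamma\sigma/\sqrt{\ln(eN/\delta)}$ is then certified with failure probability $\delta$.

**Theorem 2 (tail budget).** For every $b\in(0,\infty]$ there is a noise within the tail budget of shape $b$ such that, for all $g,v,x,a$,

$$\big(\mathbb E\,D(a_\pi)^2\big)^{1/2}\le C_b\frac{S_b\|a\|_\infty}{\sigma}+\frac Cn.$$

An average of $T$ votes has mean squared error at most $\|v\|_2^2/T$. Thus both root-mean-square bounds hold for the computed maps after adding $2/\sqrt T$.

### Limits on every noise

Say that $\xi$ is *$\varepsilon$-defeated at $\ell_d$ radius $L$* if there are a Borel set $\mathcal A$ and a bias $u$ with i.i.d. coordinates such that

$$\Pr[\xi\in\mathcal A]\ge1-\varepsilon,\qquad\Pr[\xi+u\in\mathcal A]\le\varepsilon,\qquad\Pr[\|u\|_d\le L]\ge1-\varepsilon.$$

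For small $\varepsilon$, this rules out a certificate. Let $g$ rank one $k$-set first on $\mathcal A$, and a disjoint $k$-set first elsewhere. At $x=0$, the first set receives at least $1-\varepsilon$ of the votes. By Markov's inequality, with probability at least $1-\varepsilon-\sqrt\varepsilon$ the bias has size at most $L$ and gives the second set at least $1-\sqrt\varepsilon$ of the votes. For the approval vector, the overlap is then zero although $\gamma\ge\frac12\sqrt{1-\beta}$. Optimality in TABLE 1 is meant in this sense.

**Theorem 3.** Fix $\varepsilon\in(0,1/10]$ and $d\in[1,\infty]$. For all sufficiently large $n$, every noise within the mean square budget has the following properties.

1. It is $\varepsilon$-defeated at $\ell_d$ radius $C_{d,\varepsilon}\sigma R_d$.
2. If its coordinates are independent, it is $\varepsilon$-defeated at $\ell_d$ radius $C_\varepsilon\sigma n^{1/d-1/2}$ by a constant offset.
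3. For $1\le r\le\sqrt n$, there are a set $\mathcal A$ with $\Pr[\xi\in\mathcal A]\ge1-\varepsilon$ and an i.i.d. bias with $\|u\|_\infty\le C_\varepsilon\sigma/r$ such that $\Pr[\xi+u\in\mathcal A\mid u]\le\varepsilon$ with probability at least $e^{-r^2}$.

Part 3 shows that the dependence on the failure probability in the $\ell_\infty$ certificate is optimal as well.

Part 2 is elementary and is in the spirit of [6]. It shows that dependence between pixels is responsible for the gain of $\sqrt n$ when $d>3$. It also gives two inputs at $\ell_\infty$ distance $C\sigma/\sqrt n$ whose votes, under the noise of [1], have Kullback–Leibler divergence at least 1. The upper bound asserted in Theorem 3 of [1], with shape $d^*=2\lceil(\ln n)/2\rceil$, is at most $(1+eC/\sqrt n)^{d^*}-1$, which tends to zero. That assertion therefore cannot hold for arbitrary interpreters.

**Theorem 4.** Fix $\varepsilon\in(0,1/10]$ and $b\in(0,\infty]$. For all sufficiently large $n$, every noise within the tail budget of shape $b$ is $\varepsilon$-defeated at $\ell_\infty$ radius $C_{b,\varepsilon}\sigma/S_b$.

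The constants have not been optimized, and no experimental claim is made. The proofs follow, with $\sigma=1$ by scaling.

### Two lemmas

Let $\nu$ be the empirical distribution of $a_1,\dots,a_n$. Write $f^y=f(\cdot-y)$ and $\chi^2(f\|f')=\int f^2/f'-1$ for densities $f,f'$.

**Lemma 5 (random order versus independence).** Let $f$ be a positive density. Suppose that $\psi\ge0$, $\psi(0)=0$, and

$$\chi^2(f^y\|f^z)\le\psi(y)+\psi(z)\qquad\text{for }y,z\in\{0,a_1,\dots,a_n\}.\tag{2}$$

Put $\eta=\int\psi\,d\nu$ and $\psi_*=\max_i\psi(a_i)$. Let $\phi$ be measurable with values in a Euclidean unit ball, and set $F(u)=\int\phi(u+z)f^{\otimes n}(z)\,dz$. Then

$$\mathbb E\Big\|F(a_\pi)-\int\phi\,(f*\nu)^{\otimes n}\Big\|^2\le C\eta.\tag{3}$$

If $\psi_*\le1$, every rearrangement $u$ of $a$ also satisfies

$$\sum_{s<t}\|F(u)-F(u^{st})\|^2\le Cn\psi_*,\tag{4}$$

where $u^{st}$ has coordinates $s$ and $t$ exchanged.

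*Proof.* For (3), assume $\eta\le1/4$, since otherwise the bound is trivial.

**The mean.** This step follows [13]. Put $\bar f=f*\nu$ and $\Gamma_{ij}=\int f^{a_i}f^{a_j}/\bar f$. The matrix $\Gamma/n$ is positive semidefinite and has row sums 1. Denote its eigenvalues by $\theta_1=1,\theta_2,\dots,\theta_n$. Convexity of $\chi^2$ in its second argument gives

$$\sum_{l\ge2}\theta_l=\frac1n\sum_i\chi^2(f^{a_i}\|\bar f)\le2\eta.$$

Let $P$ be the law of $a_\pi$ plus noise of density $f^{\otimes n}$. Expanding the square gives $1+\chi^2(P\|\bar f^{\otimes n})=\operatorname{per}(\Gamma)/n!$.

Take a circular complex Gaussian vector $Z$ with covariance $\Gamma$, and independent standard exponentials $E_l$. Wick's formula and the arithmetic–geometric mean inequality give

$$\operatorname{per}(\Gamma)=\mathbb E\prod_i|Z_i|^2\le\mathbb E\Big(\sum_l\theta_lE_l\Big)^n=n!\sum_{p_1+\dots+p_n=n}\prod_l\theta_l^{p_l}\le\frac{n!}{\prod_{l\ge2}(1-\theta_l)}.$$

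Thus $\chi^2(P\|\bar f^{\otimes n})\le(1-2\eta)^{-1}-1\le4\eta$. By Cauchy–Schwarz, $\mathbb EF(a_\pi)$ is within $2\sqrt\eta$ of the integral in (3).

**The variance.** Suppose that, for each $t$ in some set, $u^{(t)}$ differs from $u$ only in coordinate $t$, at a $\chi^2$ cost of at most $Q$. Under the noisy law at $u$, the centered likelihood ratios of these changes are orthogonal. Bessel's inequality, summed over the components of $\phi$, gives

$$\sum_t\|F(u^{(t)})-F(u)\|^2\le Q.\tag{5}$$

Let $\pi$ place $a_i$ at pixel $\pi(i)$, and write $F(\pi)$ for the resulting value. Let $G_i(\pi)$ be the value obtained after replacing $a_i$ by zero. The set $J=\{j:\psi(a_j)\le2\eta\}$ has at least $n/2$ elements. By (5),

$$\sum_{j\in J}\|G_j(\pi)-F(\pi)\|^2\le2\eta,\qquad\sum_{j\in J\setminus\{i\}}\|G_j(\pi\circ(ij))-G_i(\pi)\|^2\le\psi(a_i)+2\eta.$$

In the second sum, the two configurations differ only at pixel $\pi(j)$, where $a_j$ is replaced by $a_i$.

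Put $\epsilon_i=(\psi(a_i)+\eta)/n$, and use the $L^2$ norm over uniform $\pi$. The two inequalities imply

$$\operatorname*{avg}_{j\in J\setminus\{i\}}\|F(\pi\circ(ij))-G_i(\pi)\|_{L^2}^2\le C\epsilon_i.\tag{6}$$

Let $\Delta(i,j)=\|F(\pi)-F(\pi\circ(ij))\|_{L^2}$. Average (6) over $i\in J$ and use the first of the two inequalities again. This shows that $\Delta(j,j')^2$ has average at most $C\eta/n$ over distinct $j,j'\in J$.

For any $i$ and distinct $j,j'\in J\setminus\{i\}$, the identity $(ij)(ij')=(ij')(jj')$ gives

$$\Delta(i,j')\le\|F(\pi\circ(ij))-G_i(\pi)\|_{L^2}+\|G_i(\pi)-F(\pi\circ(ij'))\|_{L^2}+\Delta(j,j').$$

Hence $\Delta(i,j)^2$ has average at most $C\epsilon_i$ over $j\in J\setminus\{i\}$.

Next, $(ii')=(ij)(i'j)(ij)$ gives $\Delta(i,i')\le2\Delta(i,j)+\Delta(i',j)$. Averaging over $j\in J\setminus\{i,i'\}$ yields $\Delta(i,i')^2\le C(\epsilon_i+\epsilon_{i'})$.

The Poincaré inequality for random transpositions [14] states that

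$$\mathbb E\|F-\mathbb EF\|^2\le\frac1{2n}\sum_{i<i'}\Delta(i,i')^2.$$

Since $\sum_i\epsilon_i=2\eta$, this proves (3).

**Exchanges.** Let $Y$ have the noisy law at $u$, and put $r_{st}=f^{u_t}(Y_s)/f^{u_s}(Y_s)-1$. Then

$$F(u^{st})-F(u)=\mathbb E\big[\phi(Y)(r_{st}+r_{ts}+r_{st}r_{ts})\big].$$

For each fixed value of $t-s$ modulo $n$, the variables $r_{st}$ are orthogonal, with squared norms at most $2\psi_*$. The products $r_{st}r_{ts}$, for $s<t$, are orthogonal, with squared norms at most $4\psi_*^2$. Bessel's inequality gives (4). ∎

**Lemma 6 (hiding a convolution).** Generate the noise by Steps S1 and S2. Suppose that every $f_h$ is positive and satisfies (2) with the same $\psi$. Suppose also that a real sequence $\kappa$ satisfies $f_h*\nu=f_{h+\kappa}$ whenever $h$ and $h+\kappa$ lie in the box. Then

$$\big(\mathbb ED(a_\pi)^2\big)^{1/2}\le C\sqrt\eta+\sum_j|\kappa_j|/\rho_j.$$

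If $\psi_*\le1$, then also $\Pr[D>\mathbb ED+Cr\sqrt{\psi_*}]\le e^{-r^2}$ for $r\ge0$.

*Proof.* Apply (3) to $\phi=\varphi(x+\cdot)/\|v\|_2$ for each $h$, and average over $H$. This puts $m(x+a_\pi)/\|v\|_2$ within $C\sqrt\eta$, in $L^2$, of $\mathbb E_H\int\phi\,(f_H*\nu)^{\otimes n}$.

Couple $H+\kappa$ with a copy $H'$ of $H$, one coordinate at a time, so that they differ with probability at most $\sum_j|\kappa_j|/(2\rho_j)$. When they agree, $f_H*\nu=f_{H'}$. Since $\|\phi\|\le1$, the first assertion follows.

For the second, use the entropy inequality for random transpositions [15]: every real function $U$ of a uniform permutation satisfies

$$\operatorname{Ent}(e^U)\le\frac Cn\sum_{s<t}\mathbb E\big[(U-U^{st})(e^U-e^{U^{st}})\big].$$

By (4) and Jensen's inequality, $\sum_{s<t}(D-D^{st})^2\le Cn\psi_*$ pointwise. Therefore $\operatorname{Ent}(e^{\theta D})\le C\theta^2\psi_*\mathbb Ee^{\theta D}$ for $\theta>0$. Herbst's argument gives the tail bound. ∎

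### Proof of Theorem 1

Write $\langle y\rangle=1+|y|$ and $\hat f(t)=\int e^{-ity}f(y)\,dy$. Both constructions use

$$q(y)=\frac{6(y-\sin y)}{y^3}=\frac32\int_{-1}^1(1-|t|)^2e^{ity}\,dt.$$

This function is positive and even, satisfies $q(y)\asymp\langle y\rangle^{-2}$, and has Fourier transform supported in $[-1,1]$.

**The weight.** Put $M=\ln(1+n^{1/3})\ge1$, and define

$$p(t)=\frac1{(1+t)^2}+\frac M{(M+t)^2}+\frac1{(1+|M-t|)^2},\qquad w(y)=\frac{p(\ln\langle y\rangle)}{\langle y\rangle^3}.$$

The three terms of $p$ serve $d>3$, $d=3$ and $d<3$, respectively.

Since $\int_0^\infty p\le4$, one has $\int y^2w\le8$. Since $|p'|\le2p$ almost everywhere, the slope of $\ln w$ against $\ln\langle y\rangle$ lies in $[-5,-1]$. Thus $w$ decreases in $|y|$, and

$$\langle y\rangle^{-5}\le w(y)\le3\langle y\rangle^{-3},\qquad w(y)\le\langle y-z\rangle^5w(z),\qquad w(y/2)\le32w(y).$$

One of two summands has at least half the absolute value of their sum. Consequently,

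$$w(y)w(z)\le96\,w(y+z),\qquad\sum_{j\in\mathbb Z}w(j)w(y-j)\le Cw(y).$$

**The densities.** Let $f_0$ be the density proportional to $\sum_{j\in\mathbb Z}w(j)\,q((y-j)/4)^4$. Then $f_0\asymp w$, and $\hat f_0$ is supported in $[-1,1]$.

For integers $j\ne0$, let $\nabla_jf=f(\cdot-j)-f$ and $\rho_j=c_0w(j)$. By the last convolution bound, an absolute $c_0>0$ can be chosen so that $\sum_jh_j\nabla_j$ has operator norm at most $1/3$ in the norm $\sup|f|/f_0$, for every $h$ in the box. Define

$$f_h=\exp\Big(\sum_{j\ne0}h_j\nabla_j\Big)f_0,\qquad\text{so that}\qquad\hat f_h(t)=\hat f_0(t)\exp\Big(\sum_{j\ne0}h_j(e^{-ijt}-1)\Big).\tag{7}$$

Then $|f_h-f_0|\le(e^{1/3}-1)f_0\le f_0/2$ and $\int f_h=1$. Each $f_h$ is thus a density with second moment at most $C$. Dividing the noise by an absolute constant meets the budget and changes only the constants below.

**Convolution is a translation of $h$.** Fix a real Schwartz function $K$ with $\hat K=1$ on $[-1,1]$ and $\hat K=0$ outside $[-2,2]$. Put $\alpha_j(y)=K(j-y)-K(j)$. Poisson summation gives

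$$\sum_{j\in\mathbb Z}\alpha_j(y)e^{-ijt}=e^{-iyt}-1\qquad(|t|\le1).\tag{8}$$

The norm $\|\alpha\|_w=96\sum_j|\alpha_j|/w(j)$ is submultiplicative under convolution of sequences. Moreover,

$$\|\alpha(y)\|_w\le C\min(1,|y|)/w(y).$$

For $|y|\le1$, this follows from $|\alpha_j(y)|\le C|y|\langle j\rangle^{-7}$. For $|y|>1$, it follows from $1/w(j)\le\langle j-y\rangle^5/w(y)$ and the decay of $K$.

Let $\bar\alpha=\int\alpha(y)\,\nu(dy)$. When $\|\bar\alpha\|_w\le1/2$, the series

$$\kappa=\sum_{l\ge1}\frac{(-1)^{l+1}}l\,\bar\alpha^{*l}$$

converges, and $\|\kappa\|_w\le2\|\bar\alpha\|_w$. By (8), $\sum_j\kappa_j=0$ and $\exp(\sum_j\kappa_je^{-ijt})=\hat\nu(t)$ on $[-1,1]$. Hence $f_h*\nu=f_{h+\kappa}$, with $\kappa_0$ omitted, and

$$\sum_{j\ne0}\frac{|\kappa_j|}{\rho_j}\le C\|\bar\alpha\|_w\le C\int\frac{\min(1,|y|)}{w(y)}\,\nu(dy).\tag{9}$$

**The cost of one shift.** For $|y|\le1$, equation (8) gives

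$$|f_h(z-y)-f_h(z)|\le\sum_j|\alpha_j(y)|f_h(z-j)\le C|y|f_h(z).$$

For $|y|>1$,

$$\chi^2(f_h^y\|f_h)\le C\int\frac{w(z)^2}{w(z+y)}\,dz\le\frac C{w(y)}.$$

The function $\min(1,y^2)/w(y)$ increases in $|y|$ and grows by a factor of at most 128 when $y$ is doubled. Therefore (2) holds with $\psi(y)=C\min(1,y^2)/w(y)$.

**Conclusion.** The case $d<2$ follows from $d=2$, because $\|a\|_2\le\|a\|_d$ and $R_d=R_2$. Let $d\ge2$ and $\lambda=\|a\|_d/R_d$. Since $D\le2$, it suffices to treat $\lambda$ below a small constant depending on $d$.

As $R_d\le n^{1/d}$, entries with $|a_i|\le1$ contribute at most $C\lambda$ to the right side of (9), and at most $C\lambda^2$ to $\eta$. For $d=\infty$ there are no other entries.

For finite $d$, let $1\le|y|\le R_d$ and $t=\ln\langle y\rangle$. If $d\le3$, then $t\le M$. The three terms of $p$ give

$$\frac1{w(y)}\le\begin{cases}\langle y\rangle^3(1+t)^2\le C_d|y|^d,&d>3,\\ 4M\langle y\rangle^3\le C|y|^3\ln n,&d=3,\\ \langle y\rangle^de^{(3-d)t}(1+M-t)^2\le C_d|y|^dn^{1-d/3},&d<3.\end{cases}$$

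In every case, $1/w(y)\le C_dn|y|^d/R_d^d$. The larger entries therefore contribute at most $C_d\lambda^d\le C_d\lambda^2$ to both quantities.

In particular, $\|\bar\alpha\|_w\le1/2$ for small $\lambda$, and Lemma 6 gives the first assertion. For $d=\infty$ one has $\psi_*\le C\lambda^2$, which gives the second.

Finally, suppose $\|a\|_2\le1$. The $\chi^2$ divergence of the shift of $f_h^{\otimes n}$ by $a$ is at most $\prod_i(1+Ca_i^2)-1\le C\|a\|_2^2$. Cauchy–Schwarz and averaging over $H$ give the third assertion. For $\|a\|_2>1$ it is trivial. ∎

### Proof of Theorem 2

Two more properties of $q$ are needed.

First, $|q^{(j)}|\le A^jq$ for all $j\ge0$, with an absolute $A\ge1$. Indeed, the continuous function $t^j(1-|t|)_+^2$ has a derivative of total variation $O((j+1)^2)$. Two integrations by parts give $|q^{(j)}(y)|\le C(j+1)^2\langle y\rangle^{-2}$.

Second, $q$ decreases on $[0,\infty)$. Its derivative has the sign of $3\sin y-y(2+\cos y)$. This is nonpositive because $y-3\sin y/(2+\cos y)$ vanishes at zero and has derivative $(1-\cos y)^2/(2+\cos y)^2$.

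**The densities.** Let $N=\lceil2\ln n\rceil$ and $S=S_b$. Let $f_0$ now be the density proportional to $\prod_{l=1}^Nq(l^{-1/b}y)$. Its Fourier transform is supported in $[-S,S]$.

Put $B=-(AS)^{-1}\,d/dy$. Leibniz's rule gives $|B^jf_0|\le f_0$ for all $j$. Take $\rho_j=4^{-j}$ for $j\ge1$, and define, by expansion in powers of $B$,

$$f_h=\exp\Big(\sum_{j\ge1}h_jB^j\Big)f_0.\tag{10}$$

The absolute values of the nonconstant coefficients sum to at most $e^{1/3}-1<1/2$. Thus $f_h$ is a density between $f_0/2$ and $3f_0/2$, and $|f_h'|\le3ASf_h$.

**The certificate.** It suffices to treat $\lambda=AS\|a\|_\infty\le1/10$. The derivative bound gives (2) with $\psi(y)=CS^2y^2$, so $\eta\le C\lambda^2$.

On the Fourier side, $B$ multiplies by $z=-it/(AS)$, and $|z|\le1$ on the support of $\hat f_0$. Also $\hat\nu(t)=\int e^{ASyz}\nu(dy)$. Equip power series with the submultiplicative norm $\|\sum c_jz^j\|=\sum4^j|c_j|$. In this norm, $\hat\nu-1$ has size at most $e^{4\lambda}-1\le5\lambda\le1/2$.

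The logarithm of $\hat\nu$ is therefore a real series $\sum_{j\ge1}\kappa_jz^j$ with $\sum_j|\kappa_j|/\rho_j\le10\lambda$. It satisfies $f_h*\nu=f_{h+\kappa}$. Lemma 6 gives $(\mathbb ED^2)^{1/2}\le C\lambda$.

**The tails.** For $|y|>5$, compare $f_0(y)$ with $f_0(1)\le1/2$, factor by factor. Every ratio is at most 1, and the first is at most $C/y^2$. Each ratio with $l^{-1/b}|y|\ge5$ is at most $q(5)/q(1)<1/e$. Hence

$$f_h(y)\le Cy^{-2}\exp\big(-\min\{N,(|y|/5)^b\}\big).$$

Replace by zero every noise coordinate whose absolute value exceeds $5N^{1/b}$. This changes the noise with probability at most $Cne^{-N}\le C/n$, and so changes $D$ by at most $C/n$.

The new coordinates satisfy $\mathbb E\exp(|\xi_t/5|^b)\le C$, or $|\xi_t|\le5$ when $b=\infty$. By Jensen's inequality, division by a constant $C_b$ meets the tail budget. ∎

### Proof of Theorem 3

**Part 1, finite $d$.** Put $\tau=\sqrt{8/\varepsilon}$ and $L=\Lambda R_d$, where $\Lambda\ge2\tau$ is a constant to be chosen. For $y\in I=[\Lambda,L/(2\tau^2)]$, let

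$$\mu(y)=\tfrac12(L/y)^d,\qquad N_y(z)=\#\{t:|z_t-y|\le\tau\}.$$

Then $\tau^2\le\mu\le n/2$. Let each $u_t$ independently equal $y$ with probability $\mu/n$, and zero otherwise.

By Chebyshev's inequality, the number of nonzero coordinates lies in $[\mu/2,3\mu/2]$, except with probability at most $4/\mu\le\varepsilon/2$. On this event, $\|u\|_d\le L$.

The expected number of those coordinates with $|\xi_t|>\tau$ is at most $\mu/\tau^2$. That number exceeds $\mu/4$ with probability at most $\varepsilon/2$. Thus $N_y(\xi+u)\ge\mu/4$ with probability at least $1-\varepsilon$.

By Markov's inequality, the set $\mathcal A=\{N_y<\mu/4\}$ therefore defeats the noise as soon as $\mathbb EN_y(\xi)\le\varepsilon\mu(y)/4$. Suppose that this fails for every $y\in I$. For $y\ge2\tau$, the condition $|\xi_t-y|\le\tau$ implies $y\le2|\xi_t|$. Hence

$$\frac\varepsilon8L^d\int_Iy^{2-d}\,dy\le\mathbb E\int_{2\tau}^\infty y^2N_y(\xi)\,dy\le8\tau\,\mathbb E\|\xi\|_2^2\le8\tau n.$$

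For fixed $\Lambda$ and $n\to\infty$, the integral on the left is asymptotic to

$$\frac{\Lambda^{3-d}}{d-3}\quad(d>3),\qquad\frac{\ln n}3\quad(d=3),\qquad\frac{(L/(2\tau^2))^{3-d}}{3-d}\quad(d<3).$$

In each case the left side is eventually at least $c_{d,\varepsilon}\Lambda^3n$. A sufficiently large $\Lambda$ gives a contradiction.

**Part 1 for $d=\infty$, and Part 2.** Write $\bar z$ for the average coordinate of $z$. The variance of $\bar\xi$ is at most $s^2$, where $s=1$ in general and $s=n^{-1/2}$ for independent coordinates. Take

$$\mathcal A=\{z:|\bar z-\mathbb E\bar\xi|\le s/\sqrt\varepsilon\},\qquad u_t=3s/\sqrt\varepsilon,$$

and apply Chebyshev's inequality.

**Part 3.** Averaging over signs gives a vector $\omega\in\{\pm1\}^n$ with $\mathbb E(\omega\cdot\xi)^2\le n$. Take $\mathcal A=\{z:|\omega\cdot z|\le\sqrt{n/\varepsilon}\}$. Then $\Pr[\xi\in\mathcal A]\ge1-\varepsilon$, and $\Pr[\xi+u\in\mathcal A\mid u]\le\varepsilon$ whenever $|\omega\cdot u|>2\sqrt{n/\varepsilon}$.

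Let $u_t=\pm L$ with independent fair signs. The standard lower bound for binomial tails gives $\Pr[|\omega\cdot u|\ge cLr\sqrt n]\ge e^{-r^2}$ for $1\le r\le\sqrt n$. Choose $L=3/(cr\sqrt\varepsilon)$. ∎

### Proof of Theorem 4

For $b<1$, the sum $S_b$ is bounded and the tail budget implies $\mathbb E\xi_t^2\le C_b$. Theorem 3 then applies.

Let $b\ge1$. The idea is to find a high frequency at which the noise remains visible, and to erase that frequency with a small bias.

**An analytic estimate.** If $G$ is analytic on the unit disc, $|G|\le1$ and $G(0)\ne0$, then

$$\int_{-1/2}^{1/2}\ln\frac1{|G(t)|}\,dt\le C_1\ln\frac1{|G(0)|}\tag{11}$$

for an absolute $C_1\ge1$. To see this, use Blaschke factorization to write $\ln(1/|G|)$ as a nonnegative harmonic function plus the terms $\ln|(1-\bar\zeta t)/(t-\zeta)|$ over the zeros $\zeta$. Harnack's inequality on $|t|<3/4$ handles the harmonic function and every term with $|\zeta|\ge3/4$. Each remaining term has integral at most $C$ and value at least $\ln(4/3)$ at zero. Summing proves (11).

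**A visible frequency.** Let

$$\Phi_z(t)=\frac1n\sum_{s=1}^ne^{itz_s},\qquad Q=4/\varepsilon.$$

For finite $b$, the event $\mathcal E=\{n^{-1}\sum_s\exp(|\xi_s|^b)\le Q\}$ has probability at least $1-\varepsilon/2$. For $b=\infty$, let $\mathcal E$ be the whole space. Work on $\mathcal E$, and note that $\Phi_\xi(0)=1$.

If $b>1$, let $b'$ be its conjugate exponent. Young's inequality gives $|\Phi_\xi(t)|\le Q\exp(|\operatorname{Im}t|^{b'})$. Put

$$\Omega=c(\ln n)^{1/b'},\qquad W=Q\exp\big((4\Omega)^{b'}\big).$$

Applying (11) to $\Phi_\xi(4\Omega\,\cdot)/W$ bounds the average of $\ln(W/|\Phi_\xi|)$ on $[\Omega,2\Omega]$ by $4C_1\ln W$. For small $c=c(\varepsilon)$ and large $n$, it follows that

$$\frac1\Omega\int_\Omega^{2\Omega}\ln\frac W{|\Phi_\xi(t)|}\,dt\le\frac\varepsilon6\ln n.\tag{12}$$

If $b=1$, put $W=Q$, so that $|\Phi_\xi|\le W$ on the strip $|\operatorname{Im}t|\le1$. Let $I_j$ be the integral of $\ln(W/|\Phi_\xi|)$ over $[j/4,(j+1)/4]$. By (11), $I_0\le C_1\ln Q$.

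The $j$-th interval contains a point at which the integrand is at most $4I_j$. Applying (11) around that point gives $I_{j+1}\le4C_1I_j$. The integral over $[0,2\Omega]$ is therefore at most $e^{C(\Omega+1)}\ln Q$. So (12) holds for large $n$ with $\Omega=c\ln\ln n$.

In both cases $\Omega\ge c_{b,\varepsilon}S_b$. The integrand in (12) is nonnegative, and it is at least $\frac13\ln n$ wherever $|\Phi_\xi|\le n^{-1/3}$. Such points occupy at most an $\varepsilon/2$ fraction of $[\Omega,2\Omega]$. By Fubini's theorem and the bound on $\Pr[\mathcal E]$, some fixed $t\in[\Omega,2\Omega]$ satisfies

$$\Pr[\xi\in\mathcal A]\ge1-\varepsilon,\qquad\text{where }\mathcal A=\{z:|\Phi_z(t)|>n^{-1/3}\}.$$

**Erasing the frequency.** Let $u_s=\pm\pi/(2t)$ with independent fair signs. Then $\|u\|_\infty\le C_{b,\varepsilon}/S_b$, and the variables $e^{itu_s}=\pm i$ have mean zero. Hence $\mathbb E|\Phi_{\xi+u}(t)|^2=1/n$. Markov's inequality gives $\Pr[\xi+u\in\mathcal A]\le n^{-1/3}\le\varepsilon$ for large $n$. ∎

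## WHAT IS CLAIMED

The following hold for arbitrary base interpreters, additive image-independent noise and permutation-invariant perturbations, at a fixed margin and failure probability.

1. Under the mean square budget, the optimal certified $\ell_d$ radius has order $\sigma R_d$. One noise attains this order for every $d\in[1,\infty]$.
2. For $d>3$, that radius exceeds the radius of every noise with independent pixels by a factor of order at least $\sqrt n$.
3. Under the tail budget of shape $b$, the optimal $\ell_\infty$ radius has order $\sigma/S_b$. It is dimension-free exactly when $b<1$.

## REFERENCES CITED

1. A. Liu, S. Liu, B. Wu, L. Xia, Q. C. Li, C. Gan. *Certifiably Robust Interpretation.* US Patent 11,687,777 B2, 2023. See also A. Liu, X. Chen, S. Liu, L. Xia, C. Gan, arXiv:2107.01561.
2. A. Levine, S. Singla, S. Feizi. *Certifiably Robust Interpretation in Deep Learning.* arXiv:1905.12105.
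3. A. Anani, T. Lorenz, M. Fritz, B. Schiele. *Pixel-level Certified Explanations via Randomized Smoothing.* ICML, 2025.
4. J. Cohen, E. Rosenfeld, J. Z. Kolter. *Certified Adversarial Robustness via Randomized Smoothing.* ICML, 2019.
5. A. Blum, T. Dick, N. Manoj, H. Zhang. *Random Smoothing Might be Unable to Certify $\ell_\infty$ Robustness for High-Dimensional Images.* arXiv:2002.03517.
6. A. Kumar, A. Levine, T. Goldstein, S. Feizi. *Curse of Dimensionality on Randomized Smoothing for Certifiable Robustness.* ICML, 2020.
7. G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. *Randomized Smoothing of All Shapes and Sizes.* ICML, 2020.
8. A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. *Robustness of Classifiers: From Adversarial to Random Noise.* NeurIPS, 2016.
9. J.-Y. Franceschi, A. Fawzi, O. Fawzi. *Robustness of Classifiers to Uniform $\ell_p$ and Gaussian Noise.* AISTATS, 2018.
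10. L. Li et al. *TSS: Transformation-Specific Smoothing for Robustness Certification.* ACM CCS, 2021.
11. S. Vatedka, N. Kashyap, A. Thangaraj. *Secure Compute-and-Forward in a Bidirectional Relay.* IEEE Transactions on Information Theory, 2015.
12. A. E. Ingham. *A Note on Fourier Transforms.* Journal of the London Mathematical Society, 1934.
13. Y. Han, J. Niles-Weed. *Approximate Independence of Permutation Mixtures.* arXiv:2408.09341.
14. P. Diaconis, M. Shahshahani. *Generating a Random Permutation with Random Transpositions.* Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 1981.
15. F. Gao, J. Quastel. *Exponential Decay of Entropy in the Random Transposition and Bernoulli–Laplace Models.* Annals of Applied Probability, 2003.
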